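# Polynomial and exponential local descent for the $p$-median problem on random points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Swap local descent for the $p$-median problem on $n$ independent uniform points in a cube of fixed dimension $d\ge 2$. With high probability, for all $p$ and all starting solutions, the *Best improvement* rule reaches an exact local minimum in polynomially many steps, and the *Random improvement* rule does so in expectation. This bound does not extend to all pivoting rules. In the plane, for $n^{\varepsilon}\le p\le(1-\varepsilon)n$, there is with high probability a starting solution from which the *Worst improvement* rule makes at least $2^{n^{\varepsilon/500}}$ steps. Under the same conditions, some descent of this length begins at a random starting solution.

**Keywords:** Local descent, pivoting rules, average case complexity, $k$-medoids, random subset sums.

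## 1 Introduction

An instance of the Euclidean $p$-median problem, also called $k$-medoids, consists of points $X_1,\dots,X_n\in\mathbb R^d$ and an integer $p$. Each point is both a customer and a possible facility. For $S\subset I=\{1,\dots,n\}$ put $\operatorname{dist}(x,S)=\min_{i\in S}|x-X_i|$. One has to open a set $S$ of $p$ facilities with the least value of

$$F(S)=\sum_{j\in I}\operatorname{dist}(X_j,S).$$

The classical heuristic exchanges an open facility for a closed one as long as $F$ decreases [16]. If the best exchange is always taken, this is the swap phase of the PAM algorithm [11].

Alekseeva, Kochetov and Plyasunov [2] showed that for general cost matrices this descent is exponential in the worst case, whichever pivoting rule is used. Following Tovey [17], they also gave polynomial average case bounds, valid for all rules at once, in a model where the feasible solutions are ranked at random. For random data, including random points in the plane, their evidence was experimental, and it showed a large gap between the *Best* and the *Worst improvement* rules.

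We prove that on random points the choice of the rule separates polynomial from exponential time. With high probability the following statements hold.

* In any fixed dimension $d\ge2$, the *Best improvement* rule is polynomial for all $p$ and all starting solutions, and the *Random improvement* rule is polynomial in expectation (Theorems 1 and 2). The points may have any densities on the cube that are bounded above and away from zero.
* For uniform points in the square and $n^\varepsilon\le p\le(1-\varepsilon)n$, the *Worst improvement* rule makes at least $2^{n^{\varepsilon/500}}$ steps from some starting solution (Theorem 3).
* Under the same conditions, some descent from a random starting solution is equally long (Theorem 4).

The last two statements include the case $p=n/10$ tested in [2]. So the rule-independent bounds of the random ranking model fail for random points.

To our knowledge, no polynomial bound for exact Swap descent on random points was known for unrestricted $p$. Polynomial bounds were available when small improvements are ignored [4] and on perturbation-stable instances [1], while worst case lower bounds extend to metric location problems [5]. We use the method of bounding the smallest improvement, developed for 2-opt on random points [12, 7, 10] and for $k$-means [3]. The usefulness of a bounded number of interactions is familiar from Max-Cut [9]. For the related Hartigan–Wong method, the smoothed bound of [14] is exponential in the number of clusters.

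The closest lower bound is due to Michel and Scott [15]. They found exponentially long 3-flip sequences, from a random cut, on specially designed graphs with random weights. We borrow their idea of calibrating a counter by random subset sums [13]. In our setting the instance has no designed part, and the long descent of Theorem 3 is produced by a standard rule. That rule is known in physics as reluctant dynamics [6].

Section 2 fixes the notation, and Section 3 contains the upper bounds. Section 4 describes a binary counter, which Section 5 finds inside a random point set. The two lower bounds are proved in Sections 6 and 7. Section 8 lists what remains open.

## 2 Neighborhoods and pivoting rules

We write $S+i$ and $S-r$ for adding and deleting a facility. A customer is *served* by the nearest open facility, which is almost surely unique. The *gain* of $i\notin T$ and the *loss* of $r\in S$ are

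$$G(T,i)=F(T)-F(T+i)=\sum_j\bigl(\operatorname{dist}(X_j,T)-|X_j-X_i|\bigr)^+,\qquad L(S,r)=G(S-r,r).$$

The *swap* $(i,r)$ opens $i\notin S$ and closes $r\in S$. Its *improvement* is

$$\Delta(S,i,r)=F(S)-F(S-r+i)=G(S-r,i)-L(S,r)\ \ge\ G(S,i)-L(S,r).\tag{1}$$

A *descent* is a sequence of swaps with positive improvements, and a solution with no such swap is a *local minimum*. Among the improving swaps, the *Best*, *Worst* and *Random improvement* rules take, respectively, one with the largest $\Delta$, one with the smallest $\Delta$, and a uniformly random one. The $FM_1$ neighbor of $S$ [2] is obtained by closing a facility $r$ of least loss and then opening an $i\notin S$ with the largest $G(S-r,i)$.

Let $B(x,R)$ denote the ball of radius $R$ about $x$. Two estimates follow from the triangle inequality.

**(A)** If $\operatorname{dist}(x,S)\ge R$ and $B(x,R/4)$ contains $m$ of the points, then each of these points has gain at least $mR/4$.

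**(B)** If $r$ serves at most $m$ customers and another open facility lies within distance $s$ of $X_r$, then $L(S,r)\le ms$.

The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. Throughout, $n$ is large, and "with high probability" means with probability $1-o(1)$.

## 3 The average case complexity

Fix $d\ge2$ and $\varphi\ge1$. In this section the points are independent, and each has a density on $Q=[0,1]^d$ with values in $[1/\varphi,\varphi]$. The case $p=1$ is trivial, so let $2\le p<n$.

**Theorem 1.** *For every $b>0$ there is $\kappa=\kappa(b,d,\varphi)$ such that, with probability at least $1-n^{-b}$, the following holds for all $p$ and all feasible $S$. If $S$ is not a local minimum, then some swap has improvement at least $n^{-\kappa}$. If the $FM_1$ neighbor of $S$ is better than $S$, then it is better by at least $n^{-\kappa}$.*

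**Theorem 2.** *On the event of Theorem 1, for all $p$ and all starting solutions, the Best improvement descent and the $FM_1$ descent stop after at most $\sqrt d\,n^{\kappa+1}$ steps. The expected number of steps of the Random improvement descent is at most $\sqrt d\,n^{\kappa+3}$.*

Theorem 2 follows from Theorem 1, because $0\le F\le\sqrt d\,n$ and a random step is a best one with probability at least $n^{-2}$.

The idea behind Theorem 1 is that a solution with no large improvement is geometrically regular. The improvement of every swap in such a solution belongs to a list of polynomially many random numbers.

**Lemma 1.** *Let $a,a'\in Q$ and $|a-a'|\ge\delta$. The set of $x\in Q$ for which $|x-a|-|x-a'|$ lies in a given interval of length $2\tau$ has volume at most $C(\tau/\delta)^{1/3}$.*

*Proof.* Take a line parallel to $aa'$ at distance $y\ge\eta$ from it. The derivative of $|x-a|-|x-a'|$ along this line is, up to sign, the integral of $y^2(s^2+y^2)^{-3/2}$ over an interval of length $|a-a'|$. Inside $Q$ this integral is at least $\delta\eta^2d^{-3/2}$. So the line meets our set in length at most $C\tau/(\delta\eta^2)$. The points of $Q$ within distance $\eta$ of the line $aa'$ have volume at most $C\eta$. Take $\eta=(\tau/\delta)^{1/3}$. ∎

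We need two more standard facts. Put $\rho_0=(A\log n/n)^{1/d}$ with a large constant $A$. Chernoff's bound for a grid of cubes of side $c\rho_0$ shows that, with probability at least $1-n^{-b-1}$,

$$c\,nt^d\le|\{j:X_j\in B(x,t)\}|\le C\,nt^d\qquad\text{for all }x\in Q,\ \rho_0\le t\le\sqrt d.\tag{2}$$

Next, of two different pairs of points, one contains a point that is not in the other. Conditioning on all the remaining points, we get

$$\Pr\{\text{two different pairs have lengths within }\tau\text{ of each other}\}\le Cn^4\tau.\tag{3}$$

Call $S$ *balanced* if $G(S,i)\le L(S,r)+1/n$ for all $i\notin S$ and $r\in S$. Let $R(S)=\max_{x\in Q}\operatorname{dist}(x,S)$, and let $s(S)$ be the least distance between two open facilities.

**Lemma 2.** *Under (2), every balanced $S$ satisfies $R(S)<4\rho_0$ or $R(S)\le C_0\,s(S)$, where $C_0$ is a constant.*

*Proof.* Let $R=R(S)\ge4\rho_0$. By (A) and (2), some closed facility has gain at least $cnR^{d+1}$. Every open facility serves at most $CnR^d$ customers, so by (B) some loss is at most $CnR^ds(S)$. Hence $cnR^{d+1}\le CnR^ds(S)+1/n$. The term $1/n$ is $o(nR^{d+1})$. ∎

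Put $D=2(12C_0+1)^d$. Consider triples $(M,i,r)$, where $i\ne r$ and $\emptyset\neq M\subset I\setminus\{i,r\}$. Call a triple *small* if $|M|\le D$, or if every point of $M$ lies within $24\rho_0$ of $X_i$ or of $X_r$.

**Lemma 3.** *Under (2), for every swap $(i,r)$ in a balanced solution $S$ there is a small triple with $\Delta(S,i,r)=F(M+r)-F(M+i)$.*

*Proof.* Put $T=S-r$ and $R=R(S)$. Some point of $Q$ is at the same distance from $X_r$ and from $T$, and this distance is at most $R$. Hence $\operatorname{dist}(X_r,T)\le2R$, and $\operatorname{dist}(x,T)\le3R$ on $Q$.

Let $M$ consist of the facilities of $T$ within $6R$ of $X_i$ or of $X_r$. The triple is small, by Lemma 2 and the usual packing bound.

Let $a\in\{X_i,X_r\}$ and $x\in Q$. If $|x-a|\le3R$, then $\operatorname{dist}(x,M)=\operatorname{dist}(x,T)$. Otherwise take $y$ on the segment $[a,x]$ with $|y-a|=3R$. Then

$$\operatorname{dist}(x,T)\le\operatorname{dist}(x,M)\le|x-y|+3R=|x-a|,$$

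so a customer at $x$ contributes to the gain of $a$ neither for $T$ nor for $M$. Thus $G(T,i)=G(M,i)$ and $G(T,r)=G(M,r)$. Now apply (1). ∎

*Proof of Theorem 1.* If $S$ is not balanced, then by (1) both the best swap and the $FM_1$ swap improve it by more than $1/n$. By Lemma 3, it remains to show that no small triple has $0<|\Delta_M|\le\tau$, where $\Delta_M=F(M+r)-F(M+i)$ and $\tau=n^{-\kappa}$.

With probability at least $1-n^{-b-1}$, all distances between the points are at least $\delta=n^{-b-3}$. Fix a triple of indices and condition on the points of $M+i+r$, assumed to be $\delta$-separated. This determines whether the triple is small.

Suppose that some $j\notin M+i+r$ is served by different facilities in $M+r$ and in $M+i$. Then $\Delta_M$ is the sum of a term independent of $X_j$ and the difference of the distances from $X_j$ to these two facilities. Apply Lemma 1 and sum over $j$ and the two facilities. The conditional probability that such a $j$ exists and $|\Delta_M|\le\tau$ is at most $Cn^3(\tau/\delta)^{1/3}$.

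The expected number of small triples is at most

$$n^2\Bigl(2n^D+\sum_m\binom nm(C\rho_0^d)^m\Bigr)\le n^2\bigl(2n^D+e^{CA\log n}\bigr)\le n^{C}.$$

So for large $\kappa$ all these events together have probability at most $n^{-b-1}$.

If there is no such $j$, then $\Delta_M=\operatorname{dist}(X_i,M+r)-\operatorname{dist}(X_r,M+i)$. This is zero or the difference of the lengths of two different pairs, and (3) applies. ∎

## 4 A binary counter

Let $\tau>0$ and $s_t=5^{-t}\tau$. Let $\mu_1>\dots>\mu_{k+1}$ be numbers whose consecutive differences are at least $2\tau$. Consider a set $T$ of open facilities and $4k$ further facilities, called *sites*. The sites form pairs $(u_{th},v_{th})$, where $1\le t\le k$ and $h\in\{1,2\}$.

Suppose that opening $u_{th}$ alone decreases $F(T)$ by $U_{th}$, opening $v_{th}$ alone decreases it by $V_{th}$, and opening both decreases it by $U_{th}+V_{th}-W_{th}$. Suppose also that the decreases due to different pairs add up. We call this system a *counter* if the three numbers are within $s_{k+1}/100$ of the nominal values

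$$U_{th}=\mu_t+(2h-1)s_t,\qquad V_{th}=\mu_t+2hs_t,\qquad W_{th}=\mu_t-\mu_{t+1}+(2h-1)s_t.\tag{4}$$

The *price* of a site is its gain if it is closed, and its loss if it is open. We say that the number $\mu_t+js_t$ lies on *level* $t$ and *rung* $j$. Since $s_t=5s_{t+1}$, the nominal prices are as follows.

| Site | Its partner is closed | Its partner is open |
|---|---|---|
| $u_{th}$ | level $t$, rung $2h-1$ | level $t+1$, rung $0$ |
| $v_{th}$ | level $t$, rung $2h$ | level $t+1$, rung $5$ |

**Lemma 4.** *In a counter there is a descent of at least $2^k$ steps that starts from $T\cup\{v_{11},\dots,v_{k1}\}$ and exchanges only sites. Each of its steps has improvement less than $\tau$ and is the unique least improving swap among the swaps of two sites.*

*Proof.* The two pairs with first index $t$ form *stage* $t$. In every solution below, at most one pair of each stage contains open sites. Hence no two sites share both a level and a rung.

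A swap between different pairs improves $F$ by the difference of the two prices. Nominally this is a nonzero multiple of $s_t$ if both sites are on level $t$. If their levels differ, it is at least $\tau$ in absolute value. A swap inside a pair of stage $t$ has nominal improvement $\pm s_t$, and we assign it to level $t$. All errors are at most $s_{k+1}/25$. It is therefore enough to check that each of our steps lies on the last level $t$ that has an improving swap, and is the only swap there with nominal improvement $s_t$.

Say that stage $t$ is *at rest* if its only open site is $v_{t2}$. This site is on rung 4. So level $t$ then has no improving swap, unless a closed site of stage $t-1$ is on rung 5. Level $k+1$ will never contain an open site.

A word $(h_1,\dots,h_k)\in\{1,2\}^k$ denotes the solution with open sites $v_{t,h_t}$. Start from a word whose last letter 1 is in position $t$, and proceed as follows.

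*Step 1.* Replace $v_{t1}$ by $u_{t2}$. This is a move from rung 2 to rung 3 on level $t$.

*Step 2.* Now the only open site of stage $t$ is some $u_{th}$, and all later stages are at rest. If $t<k$, replace $v_{t+1,2}$ by $v_{th}$, a move from rung 4 to rung 5 on level $t+1$. That level then has open sites on rungs 0 and 5 and closed sites on rungs 1 to 4. Replace $u_{th}$ by $u_{t+1,1}$, a move from rung 0 to rung 1. Increase $t$ by one and repeat Step 2.

*Step 3.* When $t=k$, replace $u_{kh}$ by $v_{kh}$.

By the table, each move has the required property. Together the moves turn $(\dots,1,2,\dots,2)$ into $(\dots,2,1,\dots,1)$. So the descent from $(1,\dots,1)$ visits all $2^k$ words, with at least two swaps between consecutive words. ∎

## 5 Counters in random point sets

From now on the points are independent and uniform in $Q=[0,1]^2$. We fix $0<\varepsilon<1/2$ and assume $n^\varepsilon\le p\le(1-\varepsilon)n$. Put

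$$k=\lceil n^{\varepsilon/500}\rceil,\qquad K=k^2,\qquad \theta=K^{-3},\qquad \rho=k^{40}/\sqrt p,\qquad\tau=\exp(-k^{3/2}).$$

Let $D_t$ be the disc of radius $t\zeta$ about the center of $Q$, where the constant $\zeta$ is chosen so that $D_{10}$ has area $\varepsilon/2$. Since $k\rho^2\to0$, we can fix $2k+1$ disjoint discs of radius $18\rho$ in $D_1$. We name $2k$ of their centers $z_{th}$ and keep one disc as a spare.

We use the following theorem of Lueker [13], in the form given in [8, Theorem 1]. *There is $c>0$ such that, if $m$ is large and $\xi_1,\dots,\xi_m$ are independent and uniform on $[-1,1]$, then with probability at least $1-e^{-cm}$ every number in $[-1,1]$ is within $e^{-cm}$ of a subset sum of the $\xi_l$.*

**Lemma 5.** *With high probability one can choose, in each disc $B(z_{th},4\rho)$, a set $T_{th}$ of $O(K)$ points and two sites with the following property. If $T$ consists of all the sets $T_{th}$ and of any facilities outside the discs $B(z_{th},6\rho)$, then the sites form a counter.*

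*Proof.* **The template.** Put $e=1-1/k$, $u^\circ=(-e,0)$ and $v^\circ=(e,0)$. The set $T^\circ$ consists of the *post* $(0,-1)$ and three *combs*. The top, left and right combs have the *teeth*

$$(j\theta,1),\qquad(-3,j\theta),\qquad(3,j\theta),\qquad |j|\le2K.$$

Teeth with odd $j$ are *movable*. The other teeth and the post are *rigid*. The *axis* of a tooth is perpendicular to its comb and points away from the origin. Define

$$U^\circ=\int\bigl(\operatorname{dist}(x,T^\circ)-|x-u^\circ|\bigr)^+dx,\qquad W^\circ=\int\bigl(\operatorname{dist}(x,T^\circ)-\max\{|x-u^\circ|,|x-v^\circ|\}\bigr)^+dx.$$

Comparison with $(0,\pm1)$ and $(-3,0)$ shows that the first integrand vanishes outside the triangle

$$2ex_1+2|x_2|\le1-e^2,\qquad x_1\ge-(3+e)/2.\tag{5}$$

The vertices of this triangle are within $O(1/k)$ of $(0,0)$ and $(-2,\pm2)$, and $U^\circ=\Theta(1)$. The second integrand vanishes outside $B(0,2/k)$ and is at least $1/(2k)$ on $B(0,1/(4k))$. Hence $\lambda=W^\circ/U^\circ$ lies between $ck^{-3}$ and $Ck^{-2}$.

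For $t\le k+1$ put $\rho_t=(1-\lambda)^{(t-1)/3}\rho=(1-o(1))\rho$ and $\mu_t=n\rho_t^3U^\circ$. Then $\mu_t-\mu_{t+1}=n\rho_t^3W^\circ\ge2\tau$.

**The choice of points.** Fix $(t,h)$. Take $z_{th}$ as the origin and $\rho_t$ as the unit of length. The expected number of points per unit area is then $N=n\rho_t^2\ge K^{40}/2$.

Replace each point of the template, including the two sites, by the random point of least index within distance $K^{-14}$ of it. Give each movable tooth also a *substitute*. This is the point of least index whose offset from the template position lies in $[\delta,2\delta]$ across the axis and in $[-\delta,\delta]$ along it. Here $\delta=K^{-9}$ for the top comb and $\delta=K^{-7}$ for the side combs. These discs and rectangles are the *picking regions*. They are disjoint, and with high probability none is empty.

A *selection* replaces some movable teeth by their substitutes, and so defines a set $T_{th}$. Let $T'\subset T_{th}$ be the rigid part, and let $u,v$ be the sites. The *cell* of a site $s$ is

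$$P_s=\{x:|x-X_s|<\operatorname{dist}(x,T')\}.$$

The cells lie within $O(K^{-14})$ of the triangle (5) and of its mirror image. So they lie in $B(0,3)$, their points are within distance 3 of $T'$, and they are farther than $1/2$ from all teeth, substitutes and the post. Also $P_u\cap P_v\subset B(0,2/k)$.

Consequently, facilities outside $B(0,6)$ do not affect the gains of $u$ and $v$, and the decreases due to different pairs add up. With $\psi_s(x)=(\operatorname{dist}(x,T_{th})-|x-X_s|)^+$ we have

$$U=\sum_j\psi_u(X_j),\qquad V=\sum_j\psi_v(X_j),\qquad W=\sum_j\min\{\psi_u(X_j),\psi_v(X_j)\}.$$

For the empty selection, Chebyshev's inequality shows that with high probability, in all discs, $U$ and $V$ equal $NU^\circ+O(NK^{-14})$ and $W$ equals $NW^\circ+O(NK^{-14})$. The same estimates hold for the nominal values (4), expressed in the present units. It remains to correct the differences.

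**The effect of one tooth.** The *zone* and the *core* of the movable tooth number $j$ are the following rectangles. For the right comb, take the mirror images of those for the left comb.

| Comb | Zone | Core |
|---|---|---|
| left | $-2.1\le x_1\le-1.2$, $\ \lvert x_2-j\theta\rvert\le3\theta/4$ | $-1.9\le x_1\le-1.5$, $\ \lvert x_2-j\theta\rvert\le\theta/4$ |
| top | $\lvert x_1-j\theta\rvert\le3\theta/4$, $\ \lvert x_2\rvert\le2/k$ | $\lvert x_1-j\theta\rvert\le\theta/4$, $\ \frac1{4k}\le x_2\le\frac1{2k}$ |

Let $x\in P_u\cup P_v$, and suppose that the tooth or its substitute is nearer to $x$ than $T'$ is. Then $x$ lies in the zone. Indeed, at distance more than $3\theta/4$ from the axis, an adjacent rigid tooth has a squared distance that is smaller by at least $\theta^2/2-O(\delta)>0$. The bounds along the axis follow from (5) and, for a side comb, from comparison with the post.

The zones are disjoint, so the effects of different replacements add up. The left comb affects only $U$, and the right comb affects only $V$. We use the top comb to control $W$.

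Let $\xi$ be the change in the controlled quantity caused by one replacement. Put $m=N\theta$ for a side comb and $m=N\theta/k$ for the top comb. With high probability every zone and every core contains $\Theta(m)$ points.

Condition on the indices in each rectangle, on all points other than the substitutes, and on the coordinates of the substitutes across their axes. The offsets along the axes are then independent and uniform on $[-\delta,\delta]$. The substitutes lie outside the cells, so as customers they contribute nothing.

The contribution to $\xi$ of each point of the zone is a nondecreasing, 1-Lipschitz function of the offset. For a point of the core, the substitute is the nearest facility of $T_{th}$, and the summand in $U$, $V$ or $W$ is positive. For the top comb this holds because both sites are within $1-1/k+O(k^{-2})$ of that point. So its contribution has slope at least $1/2$.

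Thus $\xi$ increases with slope $\Theta(m)$. At offset zero, $|\xi|=O(m(\theta\delta+K^{-14}))=o(m\delta)$. It follows that, for a constant $\beta>0$ and some $\eta=\Theta(m\delta)$ common to the whole comb, $\xi$ has density at least $\beta/(2\eta)$ on $[-\eta,\eta]$.

**Calibration.** Each $\xi$ can be generated so that, with probability $\beta$, it is drawn uniformly from $[-\eta,\eta]$. A comb has $2K$ movable teeth. By Chernoff's bound and Lueker's theorem, with probability $1-e^{-cK}$ its selections realize every correction in $[-\eta,\eta]$ with error at most $\eta e^{-cK}$.

For the top comb $\eta=\Theta(NK^{-12.5})$, which is enough to correct $W$. This changes $U$ and $V$ by $O(NK^{-11.5})$. For the side combs $\eta=\Theta(NK^{-10})$, which is enough to correct $U$ and $V$ afterwards. In the original units the final errors are at most $ne^{-ck^2}<s_{k+1}/100$. ∎

To make the construction definite, we take in each disc the lexicographically first selection that achieves the accuracy required of a counter.

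The *reserved set* is the union, over all $(t,h)$, of the picking regions, the zones and the discs $B(z_{th},3\rho_t/k)$. Its area is $O(\rho^2/k)$, and the picking regions have total area $o(\theta^2\rho^2)$. The proof has established the following property.

**(C)** A point $x$ outside the reserved set lies in at most one cell. If it lies in none, it does not influence the construction. If $x\in P_s$, it influences the construction only through the number $|x-X_w|-|x-X_s|$, where $w$ is the rigid facility nearest to $x$.

## 6 The Worst improvement rule

**Theorem 3.** *Let the points be independent and uniform in the unit square, let $0<\varepsilon<1/2$, and let $n^\varepsilon\le p\le(1-\varepsilon)n$. With high probability there is a starting solution from which the Worst improvement descent makes at least $2^{n^{\varepsilon/500}}$ steps.*

We must show that no other swap distracts the rule from the counter. The difficulty is that the selections depend on the same points as the competing improvements. Property (C) leaves each unreserved customer one degree of freedom, and the next lemma exploits it.

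**Lemma 6.** *Let $a,a',a''\in Q$ have mutual distances at least $\delta$, and let $\Phi$ be any Borel function. The set of $x\in Q$ with*

$$\bigl|\,\Phi(|x-a|-|x-a'|)+|x-a'|-|x-a''|\,\bigr|\le\tau$$

*has area at most $C\tau^{1/4}\delta^{-3}$.*

*Proof.* Discard the points within $\eta=\tau^{1/4}$ of the three lines through pairs of $a,a',a''$. They have area $O(\eta)$. On the rest consider the map

$$x\mapsto(y_1,y_2)=(|x-a|-|x-a'|,\ |x-a'|-|x-a''|).$$

The unit vectors from $a,a',a''$ towards $x$ form a triangle inscribed in the unit circle, with sides at least $\delta\eta/2$. The absolute value of the Jacobian is twice the area of this triangle, so it is at least $(\delta\eta)^3/16$.

Each preimage of $(y_1,y_2)$ gives a nondegenerate solution $(x,q)$ of the system

$$|x-a'|^2=q^2,\qquad|x-a|^2=(q+y_1)^2,\qquad|x-a''|^2=(q-y_2)^2.$$

By Bézout's theorem there are at most 8 of these. The image of our set lies in $\{|y_1|\le\sqrt2,\ |\Phi(y_1)+y_2|\le\tau\}$, which has area at most $6\tau$. Hence the remaining area is $O(\tau/(\delta\eta)^3)$. ∎

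*Proof of Theorem 3.* Let $T$ consist of the sets $T_{th}$ and of *fillers*. The fillers are the points of least index outside $D_{10}$, taken in such a number that $|T|=p-k$. With high probability there are enough of them.

For a set $\sigma$ of $k$ sites put $S=T\cup\sigma$. By Lemma 4 it suffices to prove that, with high probability, $\Delta(S,i,r)\notin(0,\tau]$ for all $\sigma$ and all swaps in which $i$ and $r$ are not both sites.

A *witness* for the swap is a customer $j\notin S+i$ such that $X_j$ is outside the reserved set and one of the following holds.

* (α) $X_j$ lies in no cell, and the swap changes the facility that serves $j$.
* (β) $X_j$ lies in a cell, $i$ is not a site, and $i$ serves $j$ after the swap.

**Swaps with a witness.** With high probability all distances between the points are at least $n^{-2}$. Fix $\sigma,i,r,j$ and all points except $X_j$, assumed to be separated in this way. Split the unreserved positions of $X_j$ into $O(k)$ pieces: the exterior of $D_{10}$, the individual cells, and the rest. Since $j\notin S+i$, the contribution of the other customers to $\Delta$ depends on $X_j$ only through the set $S$.

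In case (α), the set $S$ is constant on each piece, by (C). The contribution of $j$ is the difference of its distances to two other points, so Lemma 1 applies.

In case (β), let $X_j\in P_s$, and let $w$ be the nearest rigid facility. By (C), $S$ is a function of $|X_j-X_w|-|X_j-X_s|$. Before the swap, $j$ is served by $s$ if $s\in\sigma$, and by $w$ otherwise. In both cases

$$\Delta=\Phi(|X_j-X_w|-|X_j-X_s|)+|X_j-X_s|-|X_j-X_i|$$

for some Borel function $\Phi$. The indices $w,s,i$ are distinct, so Lemma 6 applies.

Sum over the pieces, the facilities involved, and $\sigma,i,r,j$. The probability that some swap with a witness has $|\Delta|\le\tau$ is at most $16^kn^{C}\tau^{1/4}+o(1)=o(1)$.

**The remaining swaps.** With high probability the following statements hold.

* The estimate (2) is valid.
* The reserved set contains $o(n\rho^2)$ points, and the picking regions contain $o(n\theta^2\rho^2)$ points.
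* No two different pairs of points have lengths within $\tau$ of each other.
* No such length is within $2\tau$ of one of the $O(k)$ nominal prices, which are deterministic numbers.

We distinguish three cases.

*Case 1: $r\in T_{th}$.* The facility $r$ serves the whole disc $B(X_r,\theta\rho/3)$. This disc meets no cell, and it meets the reserved set only in picking regions. By (2) it contains a witness of type (α).

*Case 2: $r$ is a site or a filler, $i$ is not a site, and $X_i\in D_4$.* Put $q=\theta\rho/5$ if $X_i$ is within $\rho/10$ of some $T_{th}$, and $q=\rho/20$ otherwise. At most one open facility lies within $2q$ of $X_i$. So after the swap $i$ serves a half-disc of radius $q$, and hence a disc of radius $q/2$.

For the first value of $q$, this disc meets the reserved set only in picking regions. Thus for either value it contains an unreserved point other than $X_i$. That point is a witness.

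*Case 3: all other swaps.* Call a point *remote* if it lies outside $D_4$. Now each of $i,r$ is a site or is remote, and at least one is remote. A remote facility serves no point of $D_1$, since all of $D_1$ is within $2\zeta$ of the sets $T_{th}$.

Suppose that a remote $r$ before the swap, or a remote $i$ after it, serves a customer $j\notin\{i,r\}$. Then $j$ is a witness of type (α).

Suppose that this does not happen. If both $i$ and $r$ are remote, then $\Delta=\operatorname{dist}(X_i,S)-\operatorname{dist}(X_r,S-r+i)$, which is zero or exceeds $\tau$ in absolute value. If one of them is a site, then by (1) the number $\pm\Delta$ is the price of that site minus a distance between two points. Again $|\Delta|>\tau$. ∎

## 7 Random starting solutions

The starting solution in Theorem 3 depends on the points. We now show that a counter can also be assembled by improving swaps from a typical solution.

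**Theorem 4.** *Under the assumptions of Theorem 3, let the starting solution be chosen independently of the points, for example uniformly at random. With high probability some descent from it has at least $2^{n^{\varepsilon/500}}$ steps.*

We have to empty the discs $B(z_{th},6\rho)$, although closing facilities increases $F$. The remedy is that a hole of radius $R$ can be dug in steps of cost $O(R^{2.1})$, whereas filling it yields $\Omega(R^3)$ in a single step. So small holes pay for larger ones.

*Proof.* By symmetry, let the starting solution be $\{1,\dots,p\}$, and call these facilities *initial*. Take $p^{-1/2}$ as the unit of length, and put $\nu=n/p$. The initial facilities have density 1, and the other points have density $\nu-1\ge\varepsilon\nu$.

Call a disc $B(z,R)$ *good* if the following conditions hold.

1. $B(z,2R)$ contains at most $20\nu R^2$ points, and $B(z,R)$ contains between $R^2$ and $4R^2$ initial facilities.
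2. Every point of $B(z,2R)$ is within $R^{1/10}$ of an initial facility.
3. $B(z,R/4)$ contains at least $\varepsilon\nu R^2/10$ points.

Call the disc *vacant* if it contains no initial facility and satisfies condition 3. For large $R$ both properties depend only on the points in $B(z,3R)$.

**Digging and filling.** Close the initial facilities of a good disc in the order of increasing distance from $z$, leaving the rest of $B(z,3R)$ untouched. Let $r$ be the next one.

Apply condition 2 at the point $2R^{1/10}$ beyond $X_r$ on the ray from $z$. It gives a facility within $3R^{1/10}$ of $X_r$ that is still open. By condition 2 again, $r$ serves no point of the circle of radius $2R$ about $z$. The region served by $r$ is convex, so it lies in $B(z,2R)$. By (B), the loss of $r$ is at most

$$60\,\nu R^{2.1}.\tag{6}$$

Now take a disc of radius $R^{3/4}$ that satisfies condition 3 and contains no open facility. By (A), it contains a point with gain at least $\varepsilon\nu R^{2.25}/40$. This exceeds (6) when $R>R_*$, where $R_*=R_*(\varepsilon)$ is a large constant. By (1), opening that point and closing $r$ is then an improving swap.

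**The supply of discs.** Put $R_0=6k^{40}$, which is $6\rho$ in the present units, and $R_{l+1}=R_l^{3/4}$. Let $\ell$ be the first index with $R_\ell\le R_*$. Then $\ell=O(\log\log n)$.

The discs of *order* 0 are the $2k+1$ discs of radius $R_0$ about the centers fixed in Section 5. For each $1\le l\le\ell$ fix $k^{323}$ discs of radius $R_l$, said to be of order $l$. Place all the discs so that the concentric discs of triple radius are disjoint and lie in $Q$. This is possible because $\ell k^{403}=o(p)$.

Replace the initial points and the other points by two independent Poisson processes with the same densities. The probability of any event in the original model is at most $Cn$ times its probability in the Poisson model.

In the Poisson model the discs are independent. A disc of radius $R$ is good with probability at least $1-Ce^{-cR^{1/5}}$. A disc of order $\ell$ is vacant with probability at least $\frac12e^{-\pi R_*^2}$. Hence, with high probability in the original model:

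* all discs of order 0 are good;
* at least $k^{322}$ discs of each order $1\le l<\ell$ are good;
* at least $k^{322}$ discs of order $\ell$ are vacant.

**The descent.** Emptying one good disc of order $l$ uses up at most $4R_l^2$ empty discs of order $l+1$. To empty the $2k$ discs about the points $z_{th}$, we therefore need at most

$$2k\cdot4^\ell R_0^{\,2(1+3/4+9/16+\cdots)}=2k\cdot4^\ell R_0^8\le k^{322}$$

discs of each order. So we can treat the orders $\ell-1,\ell-2,\dots,0$ in turn, using improving swaps only. Afterwards the discs $B(z_{th},6\rho)$ contain no open facility.

Next open, one at a time, the $O(k^3)$ facilities of the sets $T_{th}$ from Lemma 5 and the sites $v_{11},\dots,v_{k1}$. Each is at distance at least $\theta\rho/2=k^{34}/2$ from all facilities open at that moment. By (A) and (2), its gain is at least $c\nu k^{102}$.

Pair each opening with the closing of the next initial facility in the spare disc. That disc has at least $R_0^2$ initial facilities, and by (6) each loss is $O(\nu k^{84})$. So all these swaps are improving.

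We have reached the starting solution of a counter, and Lemma 4 supplies at least $2^k$ further steps. ∎

## 8 Conclusions

On uniform random points in the plane, with $n^\varepsilon\le p\le(1-\varepsilon)n$, the *Best improvement* rule is polynomial from every starting solution, while the *Worst improvement* rule is exponential from some starting solution. Even for a random start, no polynomial bound can hold for all pivoting rules.

Several questions remain open. The exponent in Theorem 2 is large and depends on the dimension, so it does not account for the linear growth observed in [2]. That theorem holds with high probability over the points, and we have not bounded the expectation over them. We have no bounds for the *First improvement* and *Circular* rules with a fixed scanning order, or for the *Maximal Freedom* rule. Finally, the descent in Theorem 4 is specially chosen. The running time of the *Worst improvement* rule from a random start is unknown, and the experiments of [2] suggest that it is polynomial.

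## References

[1] P. K. Agarwal, H.-C. Chang, K. Munagala, E. Taylor, E. Welzl. Clustering under perturbation stability in near-linear time. arXiv:2009.14358, 2020.

[2] E. Alekseeva, Yu. Kochetov, A. Plyasunov. Complexity of local search for the $p$-median problem. Extended version: *European J. of Oper. Res.* 191: 736–752, 2008.

[3] D. Arthur, B. Manthey, H. Röglin. Smoothed analysis of the $k$-means method. *J. ACM* 58(5), 2011.

[4] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.* 33: 544–562, 2004.

[5] S. Brauer. Complexity of single-swap heuristics for metric facility location and related problems. arXiv:1612.01752, 2016.

[6] L. Bussolari, P. Contucci, M. Degli Esposti, C. Giardinà. Energy-decreasing dynamics in mean-field spin models. arXiv:cond-mat/0210545, 2002.

[7] B. Chandra, H. Karloff, C. Tovey. New results on the old $k$-opt algorithm for the traveling salesman problem. *SIAM J. Comput.* 28: 1998–2029, 1999.

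[8] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, L. Viennot. Revisiting the random subset sum problem. arXiv:2204.13929, 2022.

[9] R. Elsässer, T. Tscheuschner. Settling the complexity of local max-cut (almost) completely. *Proceedings of ICALP*, pages 171–182, 2011.

[10] M. Englert, H. Röglin, B. Vöcking. Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. *Algorithmica* 68: 190–264, 2014.

[11] L. Kaufman, P. J. Rousseeuw. *Finding Groups in Data*. Wiley, 1990.

[12] W. Kern. A probabilistic analysis of the switching algorithm for the Euclidean TSP. *Math. Programming* 44: 213–219, 1989.

[13] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms* 12: 51–62, 1998.

[14] B. Manthey, J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for $k$-means clustering. arXiv:2309.10368, 2023.

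[15] L. Michel, A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2024.

[16] M. B. Teitz, P. Bart. Heuristic methods for estimating the generalized vertex median of a weighted graph. *Oper. Res.* 16: 955–961, 1968.

[17] C. A. Tovey. Local improvement on discrete structures. In: E. Aarts and J. K. Lenstra, editors. *Local Search in Combinatorial Optimization*, pages 57–89. Wiley, 1997.
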